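# WHAT A SECOND HALF-SPACE GAINS: A RESTARTED HYBRID PROJECTION ALGORITHM ON SKEW-SYMMETRIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Liu (2006) added a half-space, determined by the previous step, to the projection method of Solodov and Svaiter for monotone equations. We ask whether this can change the order of complexity. We study the derivative-free version with constant regularization parameter $\mu$ on solvable skew-symmetric linear systems whose nonzero singular values lie in $[s,L]$. With a restart test that needs neither $s$ nor $L$, relative accuracy $\varepsilon$ is reached in $O((L+\mu)(s+\mu)s^{-2}\log(1/\varepsilon))$ iterations. For $L\ge2\max\{s,\mu\}$, no choice of restarts has a better dimension-free worst-case order, and the method with one half-space needs order $(L/s)^2\log(1/\varepsilon)$. For $\mu\le s$ our bound has the optimal order $(L/s)\log(1/\varepsilon)$. Without restarts, we prove acceleration during the first $\sqrt{L^2+\mu^2}/\mu$ iterations.

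**AMS Subject Classification:** 65H10, 65F10, 47H05

**Key Words:** monotone equations, projection, skew-symmetric systems, acceleration, complexity

## 1. Introduction

Let $F:R^n\to R^n$ be continuous and monotone, and let $S$ be the solution set of

$$F(x)=0. \tag{1.1}$$

The hybrid method of Solodov and Svaiter [12] finds a trial point by a regularized Newton-type step, with a positive semidefinite matrix $G_k$ and a parameter $\mu_k$. It then projects the iterate onto a half-space that contains $S$. Wang and Liu [13] project onto the intersection of this half-space with a second one, whose normal is the previous step. They prove global convergence and observe that a single step can only be improved. This leaves a natural question: *do the improvements add up to a better order of complexity, and by how much?*

We answer it, allowing restarts, for $G_k=0$ and $\mu_k=\mu$ under the following assumptions:

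(A1) $S$ is nonempty;

(A2) $F(x)=Ax+q$, where $A^\top=-A$ and the nonzero singular values of $A$ lie in $[s,L]$, $s>0$.

Such systems include all solvable unconstrained bilinear zero-sum games. Throughout, we write

$$\Lambda=\sqrt{L^2+\mu^2},\qquad K=\Lambda/s,\qquad \tau=s/\mu,\qquad R=K\max\{1,1/\tau\}.$$

For $L\ge2\max\{s,\mu\}$, Theorems 3.2 and 4.1 show that the restarted algorithm of Section 2 satisfies

$$e^{-13k/R}\ \le\ \sup\frac{\operatorname{dist}(x^k,S)^2}{\operatorname{dist}(x^0,S)^2}\ \le\ e^{1/10-k/(20R)}.$$

The supremum is over all dimensions, all systems satisfying (A1) and (A2), and all $x^0\notin S$. The lower bound holds for every restart rule, and also without restarts. With one half-space, the time scale $R$ must be replaced by $K^2$ (Theorem 4.2). The worst-case gain is therefore of exact order

$$\frac{L+\mu}{s+\mu}.$$

The restarts can be produced inside the algorithm of [13] by the choice of $\mu_k$ alone (Corollary 3.1). The upper rate also holds locally for nonlinear monotone $F$ whose Jacobian at the solution is nonsingular and skew-symmetric (Theorem 3.3).

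The order $(L/s)\log(1/\varepsilon)$ is optimal for first-order methods on bilinear games (see [1], [9]). It is attained by Craig's conjugate gradient method [5], which is designed for linear systems, and by momentum methods tuned with $s$ and $L$ (see [1]). Stepsize schedules also accelerate the extragradient method on these games (see [14]). The algorithm studied here applies to every solvable continuous monotone equation, uses no spectral information, and never increases the distance to any solution. We know of no earlier bound for it that improves on the order $K^2$.

Projection onto a new and an aggregated half-space goes back to the subgradient methods of [4] and [3]. For symmetric quadratic problems, a closely related adaptive heavy-ball scheme is a conjugate gradient method (see [7]), and our iteration formally becomes Craig's method at $\mu=0$. For $\mu>0$ it is driven by the nonsymmetric matrix $A^\top A+\mu A$, and global orthogonality is lost, as in flexible conjugate gradients (see [2], [6]). Local optimality alone does not give more than the steepest descent rate in that setting (see [10]). Our proof rests instead on a closed system of scalar recurrences, which survives the loss of orthogonality.

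We shall use two standard facts about the projection $P_\Omega$ onto a nonempty closed convex set $\Omega$.

**Lemma 1.1.** (1) *For $z\in\Omega$, we have $\langle x-P_\Omega[x],z-P_\Omega[x]\rangle\le0$ and $\|P_\Omega[x]-z\|\le\|x-z\|$.*

(2) *Let $\Omega$ be a finite intersection of half-spaces and $z\in\Omega$. If $x-z$ is a nonnegative combination of outer normals of constraints active at $z$, then $z=P_\Omega[x]$.*

## 2. The Restarted Algorithm

**Algorithm 2.1.** *Step 0.* Take $x^0\in R^n$, $\mu>0$ and $\lambda,\beta\in(0,1)$. Put $k=0$ and $U=\Delta=0$.

*Step 1.* Stop if $F(x^k)=0$.

*Step 2.* Put $y^k=x^k-t_kF(x^k)/\mu$, where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ for which

$$\langle F(y^k),F(x^k)\rangle\ge\lambda\|F(x^k)\|^2 .$$

*Step 3.* Put $x^{k+1}=P_{H_k^1\cap H_k^2}[x^k]$, where

$$H_k^1=\{x\mid\langle F(y^k),x-y^k\rangle\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^{k-1}-x^k\rangle\le0\},$$

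except that $H_k^2=R^n$ if $U=0$.

*Step 4.* Add $\|F(x^k)\|^{-2}$ to $U$ and $\|x^{k+1}-x^k\|^2$ to $\Delta$. If

$$\mu^2U\Delta\ge1, \tag{2.1}$$

restart by putting $U=\Delta=0$. Increase $k$ by one and return to Step 1.

The restarts divide the iterations into *cycles*. Restarting is a classical device for conjugate gradients (see [11]); the particular test (2.1) comes from Lemma 3.2 below.

Without restarts, this is the algorithm of [13] with $G_k=0$, $\mu_k=\mu$, exact linear solves and $H_0^2=R^n$. We do not need the lower bound on $\mu$ imposed there. With a restart after every iteration, it is the corresponding one-half-space method of [12].

For any choice of restarts, monotonicity and Lemma 1.1(1) give $S\subseteq H_k^1\cap H_k^2$ by induction. Hence the distance to each solution is nonincreasing. If the algorithm stops, we continue the sequence as a constant.

Under (A1) and (A2) we move the origin to $P_S[x^0]$. Then $F(x)=Ax$, and $x^0$ lies in the range of $A$, which is $S^\perp$. By (2.2) below, all iterates stay in this range, so $\operatorname{dist}(x^k,S)=\|x^k\|$. Put

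$$e_k=\|x^k\|^2,\qquad u_k=\|Ax^k\|^{-2},\qquad\delta_k=\|x^{k+1}-x^k\|^2 .$$

In the next two lemmas we allow a value $\mu_k>0$ depending on $k$ in Step 2, and we write $B_k=A^\top A+\mu_kA$. Quantities with index $-1$ are zero.

**Lemma 2.1.** *Suppose that (A1) and (A2) hold, no restarts are made, and $x^k\ne0$. Then $\delta_k>0$, and $p_k=(x^k-x^{k+1})/\delta_k$ satisfies*

$$p_k=u_kB_kx^k+b_kp_{k-1},\qquad b_0=0,\quad 0\le b_k\le1, \tag{2.2}$$

$$\langle p_k,x^{k+1}\rangle=\langle B_kx^k,x^{k+1}\rangle=0,\qquad e_{k+1}=e_k-\delta_k,\qquad\delta_ku_k\ge\frac1{L^2+\mu_k^2}. \tag{2.3}$$

*Moreover, $\theta_k:=\langle p_k,Ax^k\rangle=\langle p_k,Ax^{k+1}\rangle\ge\mu_k$, and if $x^{k+1}\neq0$, then*

$$b_{k+1}=\max\{0,\ 1-(\mu_k+\mu_{k+1})\delta_k\theta_ku_{k+1}\}. \tag{2.4}$$

*Proof.* Skew-symmetry gives, for every $x$,

$$\langle B_kx,x\rangle=\|Ax\|^2,\qquad\langle B_kx,Ax\rangle=\mu_k\|Ax\|^2,\qquad\|B_kx\|^2=\|A^2x\|^2+\mu_k^2\|Ax\|^2. \tag{2.5}$$

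For $t_k=1$ we have $F(y^k)=B_kx^k/\mu_k$, so this step is accepted. As $\langle Ay^k,y^k\rangle=0$, we get $H_k^1=\{x\mid\langle g,x\rangle\le0\}$ with $g=u_kB_kx^k$.

We argue by induction. The hypothesis gives $\langle p_{k-1},x^k\rangle=0$, so $H_k^2=\{x\mid\langle p_{k-1},x\rangle\le0\}$. Define

$$b_k=\max\{0,-\delta_{k-1}\langle g,p_{k-1}\rangle\},\qquad p=g+b_kp_{k-1}.$$

Since $\|p_{k-1}\|^2=1/\delta_{k-1}$ for $k\ge1$, we have $\|p\|\le\|g\|$ and $\langle p,p_{k-1}\rangle\ge0$, the latter with equality if $b_k>0$. Also $\langle p,x^k\rangle=1$. The point $z=x^k-p/\|p\|^2$ therefore satisfies

$$\langle p,z\rangle=0,\qquad\langle p_{k-1},z\rangle\le0,\qquad b_k\langle p_{k-1},z\rangle=0,\qquad\langle g,z\rangle=0.$$

By Lemma 1.1(2), $z=x^{k+1}$. Thus $\delta_k=\|p\|^{-2}$ and $p_k=p$. Together with $\|g\|^2\le(L^2+\mu_k^2)u_k$, this proves (2.3) and the recurrence in (2.2).

The two expressions for $\theta_k$ agree because $\langle p_k,Ap_k\rangle=0$. By (2.5), $\theta_k=\mu_k+b_k\theta_{k-1}\ge\mu_k$.

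Finally, $B_{k+1}^\top=B_k-(\mu_k+\mu_{k+1})A$ and $\langle x^{k+1},Ax^k\rangle=-\delta_k\theta_k$. Hence

$$\delta_k\langle B_{k+1}x^{k+1},p_k\rangle=\langle x^{k+1},B_{k+1}^\top x^k\rangle-\frac1{u_{k+1}}=(\mu_k+\mu_{k+1})\delta_k\theta_k-\frac1{u_{k+1}} .$$

This gives (2.4), and in particular $b_{k+1}\le1$. □

**Lemma 2.2.** *In the setting of Lemma 2.1, if $x^{k+1}\neq0$ and $\mu_k\mu_{k+1}\ge L^2$, then $b_{k+1}=0$.*

*Proof.* By (2.3), $\langle Ax^{k+1},Ax^k\rangle=\mu_k\delta_k\theta_k$. By the Cauchy-Schwarz inequality, $\|Ax^k\|^2\ge\delta_k\theta_k^2$. Expanding $\|A(x^{k+1}-x^k)\|^2\le L^2\delta_k$ and using $\theta_k\ge\mu_k$, we obtain

$$1/u_{k+1}\le\delta_k(L^2+2\mu_k\theta_k-\theta_k^2)\le(\mu_k+\mu_{k+1})\delta_k\theta_k .$$

Now apply (2.4). □

**Remark 2.1.** For constant $\mu\ge L$, Lemma 2.2 shows that the second half-space has no effect. The same happens with the exact Newton matrix $G_k=A$. In that case $F(y^k)=\mu_k(x^k-y^k)$ and $P_{H_k^1}[x^k]=y^k$. If $x^k=y^{k-1}$, monotonicity gives $\langle F(y^k),F(y^{k-1})\rangle\ge0$, which means $y^k\in H_k^2$. This is why we look for a gain in long derivative-free trial steps.

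## 3. The Rate of Convergence

From now on $\mu_k=\mu$ and $B=A^\top A+\mu A$, unless stated otherwise. In Lemmas 3.1–3.3 we assume (A1) and (A2) and consider a run without restarts. Define

$$w_k=u_kx^k+b_kw_{k-1},\qquad W_k=u_k+b_kW_{k-1},\qquad\ell=\tfrac1{10}\min\{\tau,\tau^2\}.$$

Then $p_k=Bw_k$. The weights $u_k$ are familiar from conjugate gradients (see [8]), where the orthogonality relations give $s^2W_ke_k\le1$. The following lemma replaces that estimate.

**Lemma 3.1.** *If $x^k\ne0$ and $\log(e_0/e_k)\le\ell$, then $s^2W_ke_k\le2$.*

*Proof.* Put

$$n_j=\|Aw_j\|^2,\qquad E_j=-\frac1\mu\langle Aw_j,x^{j+1}\rangle,\qquad D_j=W_je_j-\langle w_j,x^j\rangle .$$

We claim that

$$E_j=b_jE_{j-1}+\delta_jn_j, \tag{3.1}$$

$$n_j=u_j(1+2\mu^2b_jE_{j-1})+b_j^2n_{j-1}, \tag{3.2}$$

$$D_j=b_j\big(D_{j-1}+\delta_{j-1}(n_{j-1}-W_{j-1})\big). \tag{3.3}$$

For (3.1), insert $x^{j+1}=x^j-\delta_jBw_j$, and use (2.5) and $\langle Aw_j,x^j\rangle=b_j\langle Aw_{j-1},x^j\rangle$.

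For (3.2), expand $\|u_jAx^j+b_jAw_{j-1}\|^2$. The relation $\langle Bw_{j-1},x^j\rangle=0$ from (2.3) says that $\langle Aw_{j-1},Ax^j\rangle=\mu^2E_{j-1}$.

For (3.3), use $e_j=e_{j-1}-\delta_{j-1}$ and $\langle w_{j-1},x^j\rangle=\langle w_{j-1},x^{j-1}\rangle-\delta_{j-1}n_{j-1}$ when $j\ge1$. Also $D_0=0$.

We now use induction on $k$. Since $e_j$ decreases, we may assume $s^2W_je_j\le2$ for all $j<k$. Then

$$Z:=\sum_{j<k}\delta_jW_j\le\frac2{s^2}\sum_{j<k}\frac{\delta_j}{e_j}\le\frac2{s^2}\log\frac{e_0}{e_k}\le\frac{2\ell}{s^2}.$$

In particular $\mu^2Z\le1/5$, so $Y:=(1-2\mu^2Z)^{-1}$ lies in $[1,5/3]$.

We have $n_j\le YW_j$ for all $j\le k$. Indeed, if this holds for the indices below $j$, then (3.1) gives $0\le E_{j-1}\le YZ$. As $1+2\mu^2YZ=Y$, (3.2) gives $n_j\le Yu_j+b_jYW_{j-1}=YW_j$.

It follows from (3.3) that $D_k\le(Y-1)Z=2Y\mu^2Z^2$, whence

$$s^2D_k\le8Y\ell^2/\tau^2\le2/15 .$$

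The vector $w_k$ lies in the range of $A$, so $s^2\|w_k\|^2\le n_k\le\frac53W_k$. For $X=s^2W_ke_k$ we obtain

$$X=s^2D_k+s^2\langle w_k,x^k\rangle\le\frac2{15}+\sqrt{\frac{5X}3}.$$

If $X>2$, division by $X$ gives $1<1/15+\sqrt{5/6}$, which is false. □

For $j\le k$, put

$$V_{j,k}=\Big(\sum_{i=j}^{k-1}u_i\Big)^{1/2}\Big(\sum_{i=j}^{k-1}\delta_i\Big)^{1/2}.$$

By (2.3) and the Cauchy-Schwarz inequality,

$$V_{j,k}\ge(k-j)/\Lambda. \tag{3.4}$$

**Lemma 3.2.** *Let $j<k$, $x^k\neq0$, $\log(e_0/e_k)\le\ell$ and $V=V_{j,k}$. Then*

$$\frac{e_j}{e_k}\ge1+\frac{s^2V^2}{2(1+2\mu V)}. \tag{3.5}$$

*Proof.* By Lemma 3.1, $W_i\le M:=2/(s^2e_k)$ for $i\le k$. Since $\theta_{i-1}=\langle p_{i-1},Ax^i\rangle\le(\delta_{i-1}u_i)^{-1/2}$, formula (2.4) gives

$$1-b_i\le2\mu\sqrt{\delta_{i-1}u_i}\qquad(1\le i\le k).$$

Add $u_j\le W_j$ to the identities $u_i=W_i-W_{i-1}+(1-b_i)W_{i-1}$ for $j<i<k$. The Cauchy-Schwarz inequality then yields

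$$\sum_{i=j}^{k-1}u_i\le M(1+2\mu V).$$

Hence $e_j-e_k=\sum_{i=j}^{k-1}\delta_i\ge V^2/(M(1+2\mu V))$. □

The right-hand side of (3.5) increases with $V$. We first apply it to the algorithm of [13] itself.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and no restarts are made. For $0\le k\le\Lambda/\mu$,*

$$\operatorname{dist}(x^k,S)^2\le\exp\Big(-\frac1{10}\min\Big\{\frac kK,\frac{k^2}{K^2}\Big\}\Big)\operatorname{dist}(x^0,S)^2 .$$

*In particular, if $0<\varepsilon\le1/e$ and $s\ge21\mu\log(1/\varepsilon)$, then $\lceil20K\log(1/\varepsilon)\rceil$ iterations reduce the distance to $S$ by the factor $\varepsilon$.*

*Proof.* Since $k/K\le\tau$, there is nothing to prove if $x^k=0$ or $\log(e_0/e_k)>\ell$. Otherwise (3.4) and (3.5) show that

$$e_j/e_{j+T}\ge1+T^2/(6K^2)\qquad\text{whenever } j+T\le k.$$

If $k\le K$, take $j=0$ and $T=k$, and use $\log(1+t^2/6)\ge t^2/7$ on $[0,1]$.

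If $k>K$, divide the $k$ iterations into blocks with lengths in $[\lceil K\rceil,2\lceil K\rceil)\subset[K,4K]$. Then use $\log(1+t^2/6)\ge t/7$ on $[1,4]$, which holds at $t=1$ and extends by comparing derivatives.

For the last assertion, the stated number of iterations lies between $K$ and $\tau K=\Lambda/\mu$. □

**Lemma 3.3.** *If $T\geq1$ and $\mu V_{0,T-1}\le1\le\mu V_{0,T}$, then $e_T\le e^{-T/(20R)}e_0$.*

*Proof.* We may assume $x^T\ne0$. By (3.4), $T-1\le\Lambda/\mu$, and hence $T\le2\Lambda/\mu$. Either $\log(e_0/e_T)>\ell$, or (3.5) gives $e_0/e_T\ge1+\tau^2/6$. In both cases

$$\log(e_0/e_T)\ge\tfrac1{10}\min\{1,\tau^2\}. \tag{3.6}$$

If $\tau\le1$, then $R=\Lambda\mu/s^2$ and $T/(20R)\le\tau^2/10$, so (3.6) suffices.

If $\tau>1$, then $R=K$, and (3.6) suffices when $T\le2K$. When $T>2K$, we have $T-1\ge T/2>K$, and Theorem 3.1 with $k=T-1$ gives the assertion. □

We can now prove the main upper bound.

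**Theorem 3.2.** *Suppose that (A1) and (A2) hold. For every $\mu>0$ and $k\ge0$, Algorithm 2.1 satisfies*

$$\operatorname{dist}(x^k,S)^2\le\exp\Big(\frac1{10}-\frac k{20R}\Big)\operatorname{dist}(x^0,S)^2. \tag{3.7}$$

*Proof.* Each cycle is a run without restarts from its own initial point. By (2.1), Lemma 3.3 applies to every complete cycle.

If the last cycle is incomplete and has $i$ iterations, then $i<\Lambda/\mu$ by (3.4). By Theorem 3.1, this cycle decreases the logarithm of the squared distance by at least

$$(i/K-1)/10\ge i/(20R)-1/10.$$

Summing over the cycles gives (3.7). □

**Corollary 3.1.** *Suppose that (A1) and (A2) hold and $\bar\mu\ge\max\{\mu,L^2/\mu\}$. Keep $H_k^2$ at every iteration $k\ge1$. Use $\mu_k=\mu$, except that each time (2.1) holds, make one extra iteration with $\mu_k=\bar\mu$ and then reset $U$ and $\Delta$. Then (3.7) holds with $40$ in place of $20$.*

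*Proof.* By Lemma 2.2, $b_k=0$ in each extra iteration and in the next one, so a new cycle begins after each extra iteration. The extra iterations do not increase the distance to $S$, and they make up at most half of the first $k$ iterations. □

The rate carries over locally to nonlinear equations.

**Theorem 3.3.** *Let $F$ be continuous and monotone, with $F(x^*)=0$. Suppose that $F$ is differentiable at $x^*$ and that $A=F'(x^*)$ is skew-symmetric with all singular values in $[s,L]$, $s>0$. If $x^0$ is close enough to $x^*$, then Algorithm 2.1 satisfies*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le e^{-1/(40R)} .$$

*Proof.* Let $x^*=0$, and assume that the algorithm does not stop. The norms of the iterates are nonincreasing. For $y=x-F(x)/\mu$ and $x\to0$,

$$F(y)=Bx/\mu+o(\|x\|),\qquad\langle F(y),F(x)\rangle=\|Ax\|^2+o(\|x\|^2).$$

Near the origin we therefore have $t_k=1$ and

$$\|x^{k+1}-x^k\|\ge\operatorname{dist}(x^k,H_k^1)\ge\|F(x^k)\|/(2\Lambda).$$

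As in (3.4), the cycles have length at most $2\Lambda/\mu+1$.

Fix $0<c<1/20$. We claim that every cycle starting near enough to $0$ multiplies the squared norm by at most $e^{-cT/R}$, where $T$ is its length.

Otherwise, take a sequence of violating cycles whose initial points tend to $0$. In each cycle, divide all points and all values of $F$ by the norm of the initial point. This preserves the projections and the products $U\Delta$. Along a subsequence, $T$ is constant and the scaled iterates converge to points $z^0,\dots,z^T$ with

$$1=\|z^0\|^2\ge\dots\ge\|z^T\|^2\ge e^{-cT/R}.$$

By induction on $j$, these points form a run without restarts for the mapping $x\mapsto Ax$. Indeed, the limiting normal $Bz^j$ is nonzero. For $j\ge1$ it is linearly independent of the nonzero normal $z^{j-1}-z^j$, since only the latter is orthogonal to $z^j$. The projection is therefore continuous in the data at the limit.

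The limit run satisfies $\mu V_{0,T-1}\le1\le\mu V_{0,T}$, which contradicts Lemma 3.3. This proves the claim. It follows that $x^k\to0$, so the claim eventually applies for each $c<1/20$. □

## 4. The Sharpness of the Rate

We first show that the factor $\max\{1,\mu/s\}$ in $R$ belongs to the method, whatever restarts are used.

**Theorem 4.1.** *Let $L\ge2\max\{s,\mu\}$ and $k\ge1$. There are a skew-symmetric matrix $A$ of order $4k+2$, with all singular values in $[s,L]$, and a unit vector $x^0$ with the following property. For $F(x)=Ax$ and any choice of restarts in place of (2.1), including none,*

$$\|x^k\|^2\ge e^{-13k/R}.$$

*Proof.* Let $C$ be the Chebyshev polynomial of degree $2k$ for the interval $[s^2,L^2]$. Its extremal points are $s^2=\xi_0<\dots<\xi_{2k}=L^2$, with $C(\xi_j)=(-1)^j$. Let $l_j$ be the Lagrange basis for these points. Since $l_j(-\mu^2)$ has sign $(-1)^j$,

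$$N:=\sum_j|l_j(-\mu^2)|=C(-\mu^2)=\cosh(4k\operatorname{arsinh}\omega)\le e^{4k\omega},\qquad\omega=\sqrt{\frac{s^2+\mu^2}{L^2-s^2}}.$$

Put $\gamma=\min\{1,2\tau^2\}$. Let $A$ be block diagonal, its $j$-th block being $\sqrt{\xi_j}$ times the plane rotation through a right angle. Give the $j$-th block of $x^0$ the squared norm $\gamma|l_j(-\mu^2)|/N$, increased by $1-\gamma$ when $j=0$.

By (2.2), every run has the form

$$x^{i+1}=x^i-\alpha_iBx^i+\nu_i(x^i-x^{i-1}),\qquad\alpha_i>0,\quad\nu_i\ge0,\quad\nu_0=0.$$

Thus $x^i=Q_i(B)x^0$, where $Q_0=1$ and

$$Q_{i+1}(z)=(1+\nu_i-\alpha_iz)Q_i(z)-\nu_iQ_{i-1}(z).$$

Up to a constant factor, $Q_i$ is the characteristic polynomial of a real symmetric tridiagonal matrix, so its roots are real. For $z\le0$, induction gives $Q_{i+1}(z)\ge Q_i(z)\ge1$, and $Q_i(0)=1$. Hence, for every index $m\le k$ reached by the run,

$$Q_m(z)=\prod_{i=1}^m(1-a_iz),\qquad a_i>0.$$

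On the $j$-th block, $I-aB$ multiplies squared norms by $h_a(\xi_j)$, where

$$h_a(\xi)=(1-a\xi)^2+a^2\mu^2\xi .$$

Note that $h_a(-\mu^2)=1+2v$ with $v=a\mu^2$. We claim that

$$h_a(s^2)^{1-\gamma}\,h_a(-\mu^2)^\gamma\ge1\qquad(a>0). \tag{4.1}$$

This is clear if $\gamma=1$. Otherwise $\gamma=2\tau^2<1$. With $t=as^2=\tau^2v$, we have

$$h_a(s^2)=(1-t)^2+\frac{t^2}{\tau^2},\qquad(1+2v)^\gamma\ge1+\gamma\log(1+2v)\ge1+\frac{4\tau^2v}{1+v}.$$

If $v\ge1/3$, then $(1+2v)^\gamma\ge1+\tau^2$, while $h_a(s^2)\ge1/(1+\tau^2)$ by the Cauchy-Schwarz inequality. If $v<1/3$, then

$$h_a(s^2)(1+2v)^\gamma\ge(1-2t+2t^2)(1+3t)=1+t(1-4t+6t^2)\ge1.$$

In both cases $h_a(s^2)\ge(1+2v)^{-\gamma}$, which implies (4.1).

The polynomial $H=\prod_ih_{a_i}$ has degree at most $2k$ and is nonnegative at the nodes. Lagrange interpolation, the weighted arithmetic-geometric mean inequality and (4.1) give

$$\begin{aligned}\|x^m\|^2&=(1-\gamma)H(s^2)+\frac\gamma N\sum_j|l_j(-\mu^2)|H(\xi_j)\\&\ge(1-\gamma)H(s^2)+\gamma\frac{H(-\mu^2)}N\ \ge\ N^{-\gamma}\ \ge\ e^{-4\gamma\omega k}.\end{aligned}$$

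In particular, the run does not stop early, and we may take $m=k$.

Finally, the assumption on $L$ gives $L^2-s^2\ge3\Lambda^2/5$. Considering separately $\tau^2\le1/2$, $1/2\le\tau^2\le1$ and $\tau\ge1$, we find $\gamma\sqrt{s^2+\mu^2}\le\sqrt6\,s\min\{1,\tau\}$. Therefore $4\gamma\omega\le4\sqrt{10}/R<13/R$. □

It remains to compare with a single half-space. The example is the analogue of the classical worst case of steepest descent.

**Theorem 4.2.** *Suppose that $H_k^2=R^n$ for all $k$. Under (A1) and (A2), $e_k\le(1-K^{-2})^ke_0$. If $L\ge2\max\{s,\mu\}$, there are such a system in $R^4$ and a point $x^0\notin S$ for which $e_k\ge e^{-5ks^2/L^2}e_0$ for all $k$.*

*Proof.* The upper bound follows from (2.3), since $\delta_k\ge\|Ax^k\|^2/\Lambda^2\ge e_k/K^2$.

For the lower bound, take two blocks as above, with singular values $s$ and $L$. The number $(L^2+s^2-\mu^2)/2$ lies between $s^2$ and $L^2$, so we can choose $x^0$ with $\|A^2x^0\|^2/\|Ax^0\|^2$ equal to it. By (2.5), $x^1=(I-aB)x^0$ with $a=2/(L^2+s^2+\mu^2)$. Moreover,

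$$h_a(s^2)=h_a(L^2)=1-a^2s^2L^2\ge\Big(\frac{L^2-s^2}{L^2+s^2}\Big)^2\ge e^{-5s^2/L^2}.$$

Both blocks shrink by the same factor, so the same $a$ occurs at every iteration. □

**Remark 4.1.** Take $\mu$ and $s\ge\mu$ fixed and let $L\to\infty$. Theorems 3.2, 4.1 and 4.2 show that the second half-space, with restarts, lowers the worst-case number of iterations from order $(L/s)^2\log(1/\varepsilon)$ to order $(L/s)\log(1/\varepsilon)$. Each iteration still uses two evaluations of $F$. For constant $\mu$ and no restarts, we have proved the accelerated upper bound only for $k\le\Lambda/\mu$. Whether a bound like (3.7) then holds for all $k$ remains open.
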